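# Exact depth of infinitary proofs in a logic with probabilistic interventionist counterfactuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic $\mathcal{PCO}$ of probabilities, observations and interventions has a strongly complete infinitary axiomatization over recursive causal multiteams of finite signature. We determine how deeply its infinitary rules must be nested. For a signature with $N$ assignments, the optimal bound is $N-1$. For finite sets of premises, the optimal bound valid for all signatures is $4$; adding finitely many axiom schemes can lower it to $2$, but no further. If probabilities are instead real-valued and $N\ge2$, no sound and strongly complete calculus with countably many rule instances has a countable bound on the lengths of its proofs.

## 1 Introduction

Statements of causal inference combine probabilities, observations and *interventionist counterfactuals*, which say what would hold if some variables were forced to take given values (Pearl 2000). The language $\mathcal{PCO}$ has an operator for each of these. It is interpreted on *causal multiteams*: finite populations whose members obey common structural equations. Like most probability logics, it is not compact. Barbero and Virtema (2023), building on Rašković et al. (2004), obtained a strongly complete system, here called $\mathsf{BV}$, by admitting two rules with infinitely many premises. One of them says, in effect, that every event has some rational probability. A proof is then a sequence indexed by a countable ordinal, and the completeness theorem puts no bound on this ordinal. We ask:

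> How many times must the infinitary rules be nested, and how long do the proofs have to be?

Earlier work on probability logics without arithmetic concerns which principles yield completeness. Strong completeness is usually obtained through infinitary rules (Ognjanović et al. 2016). For weak completeness one may use an unbounded family of cancellation principles (Kraft et al. 1959; Scott 1964; Heifetz and Mongin 2001) or an infinitary Archimedean rule (Zhou 2014). The closest lower bound we know is that of Ibeling et al. (2023), who show that purely comparative probability has no finitary axiomatization by finitely many schemes. In a different setting, Aubone and Iovino (2026) assign ordinal ranks to refutations, and ask whether a certain theory of quantum probability has a refutation of finite rank. We know of no earlier exact bounds for $\mathsf{BV}$ or for the systems from which it derives.

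We work with recursive models of a finite signature with $N$ assignments, and make two conventions about $\mathsf{BV}$, explained in Section 3.3. Our results are as follows.

1. Every consequence has a proof of nesting depth at most $N-1$, hence of length less than $\omega\cdot N$. Some require length greater than $\omega\cdot(N-1)$, even if all valid formulas are added as axioms (Theorems 4.5 and 4.6).
2. With finitely many premises, depth $4$ suffices in every signature and is necessary in some. Four additional schemes lower the bound to $2$, and no axioms of bounded width lower it to $1$ (Theorems 5.3 and 5.11). So finitely many schemes fail to axiomatize $\mathcal{PCO}$ over the rules of $\mathsf{BV}$, even when one layer of infinitary inferences is allowed.
3. Let $N\geq2$, and let probabilities range over a subfield of $\mathbb R$. A sound and strongly complete calculus with countably many rule instances exists exactly for $\mathbb Q$ and $\mathbb R$. For $\mathbb R$, it needs proofs of arbitrarily large countable length (Theorem 6.1).

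The guiding idea is that one infinitary inference measures the probability of one event. The upper bounds count measurements. For the lower bounds we build structures that can absorb a given number of measurements without exposing a contradiction.

## 2 Preliminaries

### 2.1 Causal multiteams and their distributions

A **signature** is a nonempty finite set of variables, each with a nonempty finite range. We write $N$ for the number of assignments, $\mathbf W$ for the tuple of all variables, and $\mathbf W_Y$ for the tuple of those other than $Y$.

A **law** $\mathcal F$ designates some variables as endogenous and gives each of them a non-constant function $\mathcal F_Y:\mathrm{Ran}(\mathbf W_Y)\to\mathrm{Ran}(Y)$. All laws are **recursive**: the relation "$\mathcal F_Y$ depends on $X$" is acyclic. We write $S_{\mathcal F}$ for the set of assignments satisfying the equations $Y=\mathcal F_Y(\mathbf W_Y)$, and put $N_{\mathcal F}=|S_{\mathcal F}|$. If no variable is endogenous, then $N_{\mathcal F}=N$.

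A **causal multiteam** is a law together with a finite multiset of elements of $S_{\mathcal F}$. Empty causal multiteams satisfy all formulas, and in the others only relative frequencies matter. We therefore call $(\mathcal F,p)$ a **real model** if $p$ is a probability distribution on $S_{\mathcal F}$, and a **model** if $p$ is moreover rational-valued. Validity and $\models$ refer to models, and so agree with causal multiteam semantics.

The intervention $do(\mathbf X=\mathbf x)$ deletes the equations of $\mathbf X$. In each assignment it sets $\mathbf X$ to $\mathbf x$ and recomputes the remaining endogenous variables. The distribution is pushed forward along this map.

### 2.2 Languages $\mathcal{CO}$ and $\mathcal{PCO}$

The formulas $\alpha,\beta,\gamma$ of $\mathcal{CO}$ and $\varphi,\psi,\chi$ of $\mathcal{PCO}$ are given by
$$\alpha::=\ell\mid\alpha\land\alpha\mid\alpha\supset\alpha\mid \mathbf X=\mathbf x\ \Box\!\!\to\alpha,$$
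$$\varphi::=\ell\mid\eta\mid\varphi\land\varphi\mid\varphi\sqcup\varphi\mid\alpha\supset\varphi\mid \mathbf X=\mathbf x\ \Box\!\!\to\varphi .$$
Here $\ell$ is a literal $Y=y$ or $Y\ne y$, and $\eta$ is a **probabilistic atom** $\Pr(\alpha)\rhd\epsilon$ or $\Pr(\alpha)\rhd\Pr(\beta)$. Throughout, $\rhd\in\{\ge,>\}$ and $\delta,\epsilon\in[0,1]\cap\mathbb Q$. Antecedents $\mathbf X=\mathbf x$ are consistent, and an empty antecedent is omitted.

The **event** $\|\alpha\|$ consists of the $s\in S_{\mathcal F}$ whose point mass satisfies $\alpha$. We write $p(\alpha)$ for its probability. In a real model $(\mathcal F,p)$:

- a literal holds iff it is true of every assignment of positive probability;
- probabilistic atoms have their obvious meaning, and $\land,\sqcup$ are classical;
- $\alpha\supset\varphi$ holds iff $p(\alpha)=0$ or $\varphi$ holds after conditioning on $\|\alpha\|$;
- $\mathbf X=\mathbf x\ \Box\!\!\to\varphi$ holds iff $\varphi$ holds after $do(\mathbf X=\mathbf x)$.

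A $\mathcal{CO}$ formula holds iff its event has probability $1$. We let $\bot$ be $X=x\ \Box\!\!\to X\neq x$ and $\neg\alpha$ be $\alpha\supset\bot$, and define $\top,\lor,\equiv$ in $\mathcal{CO}$ as usual. The formulas $\Pr(\alpha)\le\epsilon$ and $\Pr(\alpha)<\epsilon$ stand for $\Pr(\neg\alpha)\ge1-\epsilon$ and $\Pr(\neg\alpha)>1-\epsilon$. Further, $=$ is the conjunction of $\ge$ and $\le$, and $\neq$ is the $\sqcup$-disjunction of $>$ and $<$.

The **contradictory negation** $\varphi^C$ is defined by recursion. It replaces $\ge\epsilon$ by $<\epsilon$ and $>\epsilon$ by $\le\epsilon$, exchanges $\Pr(\alpha)\ge\Pr(\beta)$ with $\Pr(\beta)>\Pr(\alpha)$, and obeys De Morgan's laws for $\land,\sqcup$. The other clauses are
$$\ell^C:=\Pr(\ell)<1,\qquad(\alpha\supset\chi)^C:=\Pr(\alpha)>0\land(\alpha\supset\chi^C),$$
$$(\mathbf X=\mathbf x\ \Box\!\!\to\chi)^C:=\mathbf X=\mathbf x\ \Box\!\!\to\chi^C.$$
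It acts as classical negation in real models. We write $\psi\to\chi$ for $\psi^C\sqcup\chi$, and define $\leftrightarrow$ accordingly.

### 2.3 Perturbing a distribution

We write $1_A$ for the indicator vector of $A$, $\mathbf 1$ for the all-ones vector, and $\langle\cdots\rangle$ for rational span. For a positive distribution $p$ on a finite set $D$, put
$$R(p)=\{w\in\mathbb Q^D: w\cdot p\in\mathbb Q\},\qquad Z(p)=\{w\in\mathbb Q^D:w\cdot p=0\}.$$
Thus $R(p)=Z(p)+\langle\mathbf 1\rangle$.

**Lemma 2.1.** *Let $W_0\subseteq W\subseteq\mathbb Q^D$ be subspaces with $\mathbf 1\in W_0\subseteq R(p)$.*

1. *Arbitrarily close to $p$ there is a positive distribution $p'$ that agrees with $p$ on $W_0$ and has $R(p')=W$. If $f\in\mathbb Q^D\setminus W$ and $f\cdot p$ is irrational, we may also require $f\cdot p'=f\cdot p$.*
2. *Let $W_0=R(p)$, and let such a $p'$ be close enough to $p$. Then $w\cdot p$ and $w\cdot p'$ have the same sign for all $w$ in any prescribed finite subset of $\mathbb Q^D$. Moreover, for $A\subseteq H\subseteq D$ with $H\neq\emptyset$: if $p(A|H)$ is rational, it equals $p'(A|H)$; and if only $p'(A|H)$ is rational, then $1_A,1_H\in W$.*

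*Proof.* 1) Extend a basis of $W_0$ to a basis of $W$, and then to a basis of $\mathbb Q^D$ (containing $f$, if given). The products with the basis vectors are coordinates on $\mathbb R^D$. Keep the coordinates belonging to $W_0$ and $f$. Move the other coordinates of $W$ to nearby rationals. Move the rest slightly, so that $1$ and the coordinates outside $W$ are linearly independent over $\mathbb Q$.

2) Zero signs are preserved because $Z(p)\subseteq W_0$, and the others by continuity. In particular, rational conditional probabilities are preserved. Suppose $p(A|H)$ is irrational and $1_A,1_H$ are not both in $W$. Then at most one rational $r$ satisfies $1_A-r1_H\in W$. This is the only possible rational value of $p'(A|H)$, and it is avoided near $p$. ∎

**Lemma 2.2.** *Every real model agrees with some model on any given finite set of formulas.*

*Proof.* Up to normalization, conditioning and interventions are rational linear maps. By induction, the truth of a formula in $(\mathcal F,p)$ therefore depends only on the signs of $w\cdot p$ for finitely many rational $w$. Apply Lemma 2.1 on the support $D$ of $p$, with $W_0=R(p)$ and $W=\mathbb Q^D$. ∎

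## 3 The axiom system

### 3.1 Further notation

For a variable $Y$ and a function $g:\mathrm{Ran}(\mathbf W_Y)\to\mathrm{Ran}(Y)$, put
$$\mathrm{Eq}(Y,g):=\bigwedge_{\mathbf w}(\mathbf W_Y=\mathbf w\ \Box\!\!\to Y=g(\mathbf w)),$$
$$\mathrm{Ex}(Y):=\bigwedge_{\mathbf w,y}\big(Y=y\supset(\mathbf W_Y=\mathbf w\ \Box\!\!\to Y=y)\big).$$
Let $\Phi^{\mathcal F}$ be the conjunction of $\mathrm{Eq}(Y,\mathcal F_Y)$ for the endogenous $Y$ and $\mathrm{Ex}(Y)$ for the others. This $\mathcal{CO}$ formula holds exactly in the real models with law $\mathcal F$ (cf. Barbero and Yang 2022). The axioms also mention a formula $\varphi_{End(Y)}$ saying that $Y$ is endogenous; it is a $\sqcup$-disjunction of $\mathcal{CO}$ formulas.

We write $\hat\alpha_s$ for $\mathbf W=s(\mathbf W)$. Given $\mathcal F$, a **box** is a formula
$$\bigwedge_{s\in S_{\mathcal F}}\big(\Pr(\hat\alpha_s)\ge a_s\land\Pr(\hat\alpha_s)\le b_s\big),$$
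which we identify with the set $\prod_s[a_s,b_s]$.

### 3.2 Axioms and rules

We recall the system $\mathsf{BV}$, whose soundness is shown by Barbero and Virtema (2023, Section 4). Only well-formed instances are admitted.

**Tautologies**

- T1. Classical tautologies in $\land,\sqcup,\to,{}^C,\top,\bot$.
- CO. Valid $\mathcal{CO}$ formulas.

**Probabilities and comparison**

- P1. $\alpha\leftrightarrow\Pr(\alpha)=1$.
- P2. $\Pr(\alpha)\ge0$.
- P3. $(\Pr(\alpha)=\delta\land\Pr(\beta)=\epsilon\land\Pr(\alpha\land\beta)=0)\to\Pr(\alpha\lor\beta)=\delta+\epsilon$.
- P3b. $(\Pr(\alpha)\ge\epsilon\land\Pr(\alpha\land\beta)=0)\to\Pr(\beta)\le1-\epsilon$.
- P4. $\Pr(\alpha)\le\epsilon\to\Pr(\alpha)<\delta$, for $\delta>\epsilon$.
- P5. $\Pr(\alpha)<\epsilon\to\Pr(\alpha)\le\epsilon$.
- P6. $\Pr(\alpha\equiv\beta)=1\to(\Pr(\alpha)=\epsilon\to\Pr(\beta)=\epsilon)$.
- P6b. $\Pr(\alpha\supset\beta)=1\to(\Pr(\alpha)=\epsilon\to\Pr(\beta)\ge\epsilon)$.
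- CP. $(\Pr(\alpha)=\delta\land\Pr(\beta)=\epsilon)\to\Pr(\alpha)\rhd\Pr(\beta)$, for $\delta\rhd\epsilon$.

**Observations**

- O1. $\Pr(\alpha)=0\to(\alpha\supset\psi)$.
- O1b. $(\alpha\supset\bot)\to\Pr(\alpha)=0$.
- O2. $(\Pr(\alpha)=\delta\land\Pr(\alpha\land\beta)=\epsilon)\to(\alpha\supset\Pr(\beta)=\epsilon/\delta)$, for $\delta\ne0$.
- O3. $(\alpha\supset\Pr(\beta)=\epsilon)\to(\Pr(\alpha)=\delta\leftrightarrow\Pr(\alpha\land\beta)=\epsilon\delta)$, for $\epsilon\neq0$.
- O4. $(\alpha\supset\psi)\to(\alpha\to\psi)$.
- O5. The prefix $\alpha\supset$ distributes over $\land$ and $\sqcup$, and $(\alpha\supset(\beta\supset\chi))\leftrightarrow((\alpha\land\beta)\supset\chi)$.

**Counterfactuals**

- C1–C3. The prefix $\mathbf X=\mathbf x\ \Box\!\!\to$ distributes over $\land$, $\sqcup$ and $\supset$.
- C8. $\mathbf X=\mathbf x\ \Box\!\!\to\eta$ is equivalent to the atom obtained by putting this prefix on each argument of $\eta$.
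- C9. $\varphi_{End(Y)}\to(\mathbf W_Y=\mathbf w\ \Box\!\!\to\bigsqcup_yY=y)$.
- C10. $(\varphi_{End(Y)})^C$ implies each conjunct of $\mathrm{Ex}(Y)$.

The remaining axioms (A1–A3, C4–C7, C11) govern literals and interventions. We use only that they have width $0$ in the sense of Section 3.3.

**Rules.** Besides modus ponens for $\to$ (MP), there are four rules that apply only to theorems.

- Rep: from $\varphi$ and $\theta\leftrightarrow\theta'$ infer $\varphi[\theta'/\theta]$.
- Mon (two rules): from $\psi\to\chi$ infer the result of prefixing both sides with $\alpha\supset$, or with $\mathbf X=\mathbf x\ \Box\!\!\to$.
- $\to$to$\supset$: from $\alpha\to\psi$ infer $\alpha\supset\psi$.

The infinitary rules are
$$\bot^\omega:\ \frac{\psi\to\Pr(\alpha)\ne\epsilon\quad\text{for all }\epsilon}{\psi\to\bot},$$
$$\supset^\omega:\ \frac{\psi\to(\Pr(\alpha\land\beta)=\delta\epsilon\leftrightarrow\Pr(\alpha)=\epsilon)\quad\text{for all }\epsilon>0}{\psi\to(\alpha\supset\Pr(\beta)=\delta)}.$$

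### 3.3 Remarks on the axioms and rules

We have made two conventions. First, we exclude inconsistent antecedents. They only produce formulas equivalent to $\top$, and for them the clause for ${}^C$ would not define a negation. Second, we take all valid $\mathcal{CO}$ formulas as axioms, rather than only the tautologies. Barbero and Virtema (2023, Theorem 5.6) show that each of them has a finite derivation.

We write $\Gamma\vdash_d\varphi$ if $\varphi$ has a derivation from $\Gamma$ of **depth** at most $d$, that is, with at most $d$ infinitary inferences on each branch. In a proof written as a sequence, the line with index $\omega\cdot d+n$, where $n<\omega$, has **level** $d$. The level of a proof is that of its last line.

If $\Gamma\vdash_d\varphi$, then $\varphi$ has a proof of level at most $d$. Indeed, for each $j<d$ we can list in one block of type $\omega$ all formulas derivable at depth $j$, each with its finite derivation from the earlier blocks. We prove upper bounds for depth and lower bounds for level, so all bounds hold for both measures.

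A **template** is an expression built from $\mathcal{CO}$ formulas, probabilistic atoms and formula letters, using ${}^C$ and the operators of $\mathcal{PCO}$, that becomes valid whenever its letters are replaced by formulas without $\Box\!\!\to$. A valid formula has **width** at most $k$ if it is a substitution instance of a template with at most $k$ occurrences of probabilistic atoms. Any finite list of valid schemes, each displaying a fixed number of such atoms, has bounded width. This allows arbitrary side conditions on events, interventions and constants. The axioms of $\mathsf{BV}$ have width at most $10$.

A **calculus** consists of valid axioms, truth-preserving rules, and validity-preserving rules that apply only to theorems. A truth-preserving rule instance has **arity** at most $m$ if there are $\alpha_1,\dots,\alpha_m$ such that it preserves truth in every real model giving these formulas rational probabilities. Finitary instances have arity $0$ by Lemma 2.2. Both $\bot^\omega$ and $\supset^\omega$ have arity at most $1$, witnessed by $\alpha$.

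## 4 Arbitrary sets of premises

### 4.1 Maximal sets of formulas

We first extract the finitary part of Barbero and Virtema's canonical model construction. A **type** is a set of formulas that contains all theorems of depth $0$ and is maximally consistent with respect to T1 and MP. We say that $\alpha$ has **value** $\epsilon$ in a type if the type contains $\Pr(\alpha)=\epsilon$. Values need not exist.

**Lemma 4.1 (Measurement).** *Suppose $\Gamma\vdash_d\theta$ for all $\theta\in\Theta$. If $\varphi$ belongs to every type that includes $\Theta$ and gives values to $\alpha_1,\dots,\alpha_m$, then $\Gamma\vdash_{d+m}\varphi$.*

*Proof.* For all $\epsilon_1,\dots,\epsilon_m$, the formula
$$\Big(\varphi^C\land\bigwedge_{i\le m}\Pr(\alpha_i)=\epsilon_i\Big)\to\bot$$
lies in every type including $\Theta$. By the propositional Lindenbaum lemma, it is derivable from $\Gamma$ at depth $d$. Rewrite it by T1 as an implication with consequent $\Pr(\alpha_m)\ne\epsilon_m$, and apply $\bot^\omega$. This removes the last conjunct. Repeat for the others. ∎

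**Lemma 4.2.** *Let $\Delta$ be a type and $\eta$ a probabilistic atom.*

1. *If the arguments of $\eta$ have values, then $\eta\in\Delta$ iff $\eta$ is true of these values. In particular, values are unique.*
2. *If $\gamma$ has value $0$, then $\gamma\supset\eta\in\Delta$. If $\gamma$ has value $\delta>0$, and $\gamma\land\beta$ has value $\epsilon_\beta$ for each argument $\beta$ of $\eta$, then $\gamma\supset\eta\in\Delta$ iff $\eta$ is true of the numbers $\epsilon_\beta/\delta$.*
3. *If $\alpha$ has value $\delta$, then $\neg\alpha$ has value $1-\delta$. If also $\beta$ has value $\epsilon$ and $\alpha\land\beta$ has value $0$, then $\delta+\epsilon\le1$ and $\alpha\lor\beta$ has value $\delta+\epsilon$.*

*Proof.* 1) Let $e$ be a conjunction of equalities assigning numbers to the arguments of $\eta$. By P4, P5 and CP, we have $\vdash_0e\to\eta$ if $\eta$ is true of these numbers, and $\vdash_0e\to\eta^C$ otherwise.

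2) The first claim is O1. For the second, CO, P1, P6b and part 1 give $\epsilon_\beta\le\delta$. By O2 and O5, $\gamma\supset e\in\Delta$, where $e$ assigns the quotients. By Mon, $\Delta$ contains $\gamma\supset\eta$ or $\gamma\supset\eta^C$, as appropriate. In the latter case it contains $(\gamma\supset\eta)^C$, because it contains $\Pr(\gamma)>0$.

3) The first claim follows from the abbreviations and T1. The second follows from P3b, part 1 and P3. ∎

**Lemma 4.3.** *Every type contains some $\Phi^{\mathcal F}$. In a type containing $\Phi^{\mathcal F}$, formulas with event $S_{\mathcal F}$ have value $1$, those with event $\emptyset$ have value $0$, and formulas with the same event have the same value, if any.*

*Proof.* By C9, C2 and C10, the type contains, for each $Y$, either some $\mathrm{Eq}(Y,g)$ or $\mathrm{Ex}(Y)$. Let $\Phi$ be the conjunction of one such formula for each $Y$. It has a model, since otherwise CO and O4 would give $\Phi\to\bot$.

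All models of $\Phi$ have the same law $\mathcal F$: the variable $Y$ is endogenous with function $g$ if its conjunct is $\mathrm{Eq}(Y,g)$ for a non-constant $g$, and is not endogenous otherwise. So $\Phi\supset\Phi^{\mathcal F}$ is valid, and the type contains $\Phi^{\mathcal F}$ by CO and O4.

In the same way, a type containing $\Phi^{\mathcal F}$ contains every $\alpha$ with $\|\alpha\|=S_{\mathcal F}$. Now use P1, O1b and P6. ∎

Call the formulas $\eta$ and $\gamma\supset\eta$ **basic**. The following is a version of the normal form of Barbero and Virtema.

**Lemma 4.4.** *Every formula is equivalent, at depth $0$, to a combination of basic formulas by $\land$ and $\sqcup$.*

*Proof.* Use induction on formulas. Literals are handled by P1, the operator $\supset$ by Mon and O5, and $\Box\!\!\to$ by Mon, C1–C3 and C8. ∎

### 4.2 The exact bound

**Theorem 4.5.** *If $\Gamma\models\varphi$, then $\Gamma\vdash_{N-1}\varphi$. If moreover $\Phi^{\mathcal F}\in\Gamma$, depth $N_{\mathcal F}-1$ suffices. Rule $\supset^\omega$ is not needed.*

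*Proof.* Fix $\mathcal F$ and $s_0\in S_{\mathcal F}$. Let $\Delta\supseteq\Gamma\cup\{\Phi^{\mathcal F}\}$ be a type giving values to $\hat\alpha_s$ for all $s\in S_{\mathcal F}\setminus\{s_0\}$. Every event is a union of these singletons or the complement of such a union. By Lemmas 4.2(3) and 4.3, all $\mathcal{CO}$ formulas have values, and these are given by a rational distribution $p$.

By Lemma 4.2, $\Delta$ contains exactly those basic formulas that hold in $(\mathcal F,p)$. By Lemma 4.4, it is the theory of this model. Hence $\varphi\in\Delta$, and Lemma 4.1 gives
$$\Gamma\vdash_{N_{\mathcal F}-1}\Phi^{\mathcal F}\to\varphi.$$
There are finitely many laws, and $\vdash_0\bigsqcup_{\mathcal F}\Phi^{\mathcal F}$ by Lemma 4.3. Both bounds follow. ∎

For the lower bound we use theories saying that a population mean is irrational. Fix $\mathcal F$, a non-constant $f\in\mathbb Q^{S_{\mathcal F}}$, and an irrational $t$ with $\min f<t<\max f$. Let $\Gamma_{f,t}$ consist of $\Phi^{\mathcal F}$ and the formulas $\pi^C$, for all boxes $\pi$ disjoint from the hyperplane $f\cdot x=t$. This set has no model, since each rational distribution is such a box. It holds in every real model $(\mathcal F,p)$ with $f\cdot p=t$.

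Let $\rho(f)$ be the least $r$ such that $f\in\langle\mathbf 1,1_{A_1},\dots,1_{A_r}\rangle$ for some events $A_1,\dots,A_r$.

**Theorem 4.6.** *In any calculus whose truth-preserving rules have arity at most $m$, where $m\geq1$, every proof of $\bot$ from $\Gamma_{f,t}$ has level at least $\lceil\rho(f)/m\rceil$. The bounds of Theorem 4.5 are optimal for every signature and law, even if all valid formulas are added as axioms.*

*Proof.* Call a positive distribution $p$ **$d$-free** if $f\cdot p=t$ and $R(p)$ is spanned by $\mathbf 1$ and fewer than $\rho(f)-md$ indicators. We show by induction along the proof that, for every $d$, each line of level at most $d$ holds in all $d$-free distributions.

This is clear for members of $\Gamma_{f,t}$. For valid formulas, and for truth-preserving inferences with finitely many premises, it follows from Lemma 2.2.

Consider an inference with infinitely many premises and a conclusion of level at most $d$. Then $d>0$, and only finitely many premises have level $d$. Suppose the conclusion fails in a $d$-free $p$. Let $W$ be spanned by $R(p)$ and the indicators of the events witnessing the arity. It is spanned by $\mathbf 1$ and fewer than $\rho(f)-m(d-1)$ indicators, so $f\notin W$.

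Lemma 2.1 gives a $(d-1)$-free $p'$ with $R(p')=W$ that agrees with $p$ on the conclusion and on the premises of level $d$. By the induction hypothesis, all premises hold in $p'$. The conclusion fails there, which contradicts the definition of arity.

By Lemma 2.1, some positive $p$ has $f\cdot p=t$ and $R(p)=\langle\mathbf 1\rangle$. It is $d$-free whenever $md<\rho(f)$, so $\bot$ does not occur at such a level.

Finally, optimality is trivial if $N_{\mathcal F}=1$. Otherwise, the vectors spanned by $\mathbf 1$ and $N_{\mathcal F}-2$ indicators lie in finitely many proper subspaces of $\mathbb Q^{S_{\mathcal F}}$. Any other $f$ has $\rho(f)=N_{\mathcal F}-1$. ∎

## 5 Finite sets of premises

For upper bounds it suffices to treat valid formulas, since finitely many premises can be moved into an antecedent.

### 5.1 Consequences of the axioms

Let $\mathsf{BV}^+$ be $\mathsf{BV}$ together with the following schemes.

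- I1. $(\Pr(\alpha\land\beta)=0\land\Pr(\alpha)\ge\delta\land\Pr(\beta)\ge\epsilon)\to\Pr(\alpha\lor\beta)\ge\delta+\epsilon$, and the same with $\le$ for $\ge$.
- I2. $(\Pr(\alpha)\rhd\Pr(\beta)\land\Pr(\beta)\ge\epsilon)\to\Pr(\alpha)\ge\epsilon$.
- I3. $((\gamma\supset\Pr(\beta)\rhd\delta)\land\Pr(\gamma)\ge\epsilon)\to\Pr(\gamma\land\beta)\ge\delta\epsilon$.
- I4. $(\gamma\supset\Pr(\alpha)\rhd\Pr(\beta))\leftrightarrow(\Pr(\gamma)=0\sqcup\Pr(\gamma\land\alpha)\rhd\Pr(\gamma\land\beta))$.

**Lemma 5.1.** *In $\mathsf{BV}$, I1–I3 are derivable at depth $2$, and I4 at depth $3$.*

*Proof.* Apply Lemmas 4.1 and 4.2. For I1 and I2, measure $\alpha,\beta$. For I3, measure $\gamma,\gamma\land\beta$. For I4, measure $\gamma,\gamma\land\alpha,\gamma\land\beta$. ∎

The next construction is standard in probability logic; see Zhou (2014, Section 2.2).

**Lemma 5.2 (Standard part).** *Let a type $\Delta$ contain $\Phi^{\mathcal F}$ and all instances of I1–I3. Then*
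$$p(\alpha):=\sup\{\epsilon:\Pr(\alpha)\ge\epsilon\in\Delta\}$$
*defines a distribution on $S_{\mathcal F}$ with the following properties.*

1. *It agrees with all values in $\Delta$. Every box in $\Delta$ contains $p$, and $\Delta$ contains arbitrarily small boxes.*
2. *If $\Delta$ contains $\Pr(\beta)\rhd\delta$, $\Pr(\alpha)\rhd\Pr(\beta)$ or $\gamma\supset\Pr(\beta)\rhd\delta$, then, respectively, $p(\beta)\ge\delta$, $p(\alpha)\ge p(\beta)$ or $p(\gamma\land\beta)\ge\delta p(\gamma)$.*

*Proof.* By P2, P4 and P5, $\Delta$ contains $\Pr(\alpha)\ge\epsilon$ whenever $\epsilon<p(\alpha)$ or $\epsilon=0$, and $\Pr(\alpha)\le\epsilon$ whenever $\epsilon>p(\alpha)$ or $\epsilon=1$. Conversely, $p$ weakly satisfies every numerical bound in $\Delta$. This gives 1, and with I2 and I3 it gives 2.

If $\|\alpha\|\subseteq\|\beta\|$, then $\alpha\land\neg\beta$ has value $0$, and P3b yields $p(\alpha)\le p(\beta)$. So $p$ depends only on events. For disjoint events, P3b gives $p(\alpha)+p(\beta)\le1$. Approximating from below and above, I1 then gives $p(\alpha\lor\beta)=p(\alpha)+p(\beta)$. Finally, $p(\top)=1$. ∎

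**Theorem 5.3.** *In every signature, each valid formula is derivable at depth $4$ in $\mathsf{BV}$, and at depth $2$ in $\mathsf{BV}^+$.*

*Proof.* Let $\varphi$ be valid. By Lemma 4.4 and I4, $\varphi^C$ is equivalent to a $\sqcup$-disjunction of conjunctions $\chi$ of formulas of the three kinds in Lemma 5.2(2). By P2 and O1, we may assume that each conjunct $\gamma\supset\eta$ is accompanied by $\Pr(\gamma)>0$. This equivalence has depth at most $3$ in $\mathsf{BV}$, and $0$ in $\mathsf{BV}^+$. It remains to derive $(\chi\land\Phi^{\mathcal F})\to\bot$ for each $\chi$ and $\mathcal F$.

Over $\mathcal F$, the formula $\chi$ expresses a system of weak and strict linear inequalities, each involving at most two events. By Lemma 2.2, no real distribution solves it. Let $P$ be the convex set of distributions satisfying all the inequalities weakly.

If $P\ne\emptyset$, one of the strict inequalities is an equality throughout $P$. Otherwise, averaging a witness for each would solve the system. Let $\alpha_1,\alpha_2$ be the formulas whose probabilities occur in this inequality. If $P=\emptyset$, choose them arbitrarily.

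Suppose a type contains $\chi$, $\Phi^{\mathcal F}$ and I1–I3, and gives values to $\alpha_1,\alpha_2$. Its standard part lies in $P$. By Lemma 4.2, it satisfies the chosen inequality strictly, which is impossible. Lemmas 4.1 and 5.1 now give the result. ∎

**Corollary 5.4.** *In $\mathsf{BV}^+$, the least depth of a proof of $\bot$ from $\Gamma_{f,t}$ is exactly $\rho(f)$.*

*Proof.* The lower bound is Theorem 4.6. Suppose a type includes $\Gamma_{f,t}$ and I1–I3, and gives values to $\rho(f)$ events whose indicators, with $\mathbf 1$, span $f$. Its standard part has $f\cdot p\in\mathbb Q$. So the type contains a box disjoint from $f\cdot x=t$, a contradiction. Apply Lemma 4.1. ∎

### 5.2 Sign functions

Valid formulas hold in all real models, so lower bounds for them need other structures. For the rest of Section 5, the signature has one variable $X$, with range $S$. There is then only one law.

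A **form** is a vector in $\mathbb Q^S$ with at most two distinct nonzero entries. It is **mixed** if it has entries of both signs. A **sign function** is a map $\tau$ from forms to $\{-1,0,1\}$ such that $\tau(\lambda w)=\operatorname{sgn}(\lambda)\tau(w)$ for $\lambda\in\mathbb Q$, and $\tau(w)=1$ for nonzero $w\ge0$. All sign functions agree on unmixed forms. Each positive distribution gives a sign function $\tau_p(w)=\operatorname{sgn}(w\cdot p)$.

We define truth in $(\tau,G)$ for $G\subseteq S$. If $G=\emptyset$, everything holds. Otherwise, writing $A=G\cap\|\alpha\|$ and $B=G\cap\|\beta\|$:

- a literal $\ell$ holds iff $G\subseteq\|\ell\|$, and $\land,\sqcup$ are classical;
- $\Pr(\alpha)\rhd\epsilon$ holds iff $\tau(1_A-\epsilon1_G)\rhd0$;
- $\Pr(\alpha)\rhd\Pr(\beta)$ holds iff $\tau(1_A-1_B)\rhd0$;
- $\alpha\supset\varphi$ holds iff $\varphi$ holds in $(\tau,A)$;
- $X=x\ \Box\!\!\to\varphi$ holds iff $\varphi$ holds in $(\tau,\{x\})$.

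For nonempty $G$, induction on formulas gives the following facts. The operation ${}^C$ acts as negation. A $\mathcal{CO}$ formula $\alpha$ holds iff $G\subseteq\|\alpha\|$. The truth of a formula depends only on the signs of finitely many forms supported in $G$. Finally, $(\tau_p,G)$ has the same theory as the real model $p(\cdot|G)$.

**Lemma 5.5.** *Consider the forms produced by the probabilistic atoms of a template when it is evaluated at $G$. If $\tau$ agrees on them with some $\tau_p$, then every instance of the template holds in $(\tau,G)$.*

*Proof.* Replace each substituted formula $\psi$ by
$$\psi^*:=\bigsqcup_{H:\ \psi\text{ holds in }(\tau,H)}\Big(\bigwedge_{x\in H}\Pr(X=x)>0\land\bigwedge_{x\notin H}X\ne x\Big).$$
For every $H$, $\psi^*$ holds in $(\tau_p,H)$ iff $\psi$ holds in $(\tau,H)$. So the original instance has the same truth value in $(\tau,G)$ as the new instance has in $(\tau_p,G)$. The new instance is valid, and Lemma 2.2 applies. ∎

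Fix a system consisting of $\mathsf{BV}$ and possibly further valid axioms. Call $(\tau,D)$ **$d$-safe** if every line of level at most $d$, in any proof without premises, holds in $(\tau,G)$ for all $G\subseteq D$. Call $E\subseteq G$ **exact** in $(\tau,G)$ if $\tau(1_E-\epsilon1_G)=0$ for some $\epsilon$.

**Lemma 5.6.** *Suppose the axioms hold in $(\tau,G)$ for all $G\subseteq D$. Then $(\tau,D)$ is $0$-safe. It is $(d+1)$-safe if, in addition, the following holds.*

*For every nonempty $G\subseteq D$, every $E\subseteq G$ and every finite set $U$ of forms supported in $G$, some $\tau'$ agrees with $\tau$ on $U$, makes $(\tau',G)$ $d$-safe, and makes $E$ exact in $(\tau',G)$.*

*Proof.* We use induction along a proof, for all $G\subseteq D$ at once. Evaluation from such a $G$ visits only subsets of $D$ and singletons. At singletons, all theorems hold by soundness. Hence MP, Mon and $\to$to$\supset$ preserve the induction claim. So does Rep, because $\theta,\theta'$ agree on all these sets and, if they are $\mathcal{CO}$ formulas, have the same event. This proves $0$-safety.

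Suppose the conclusion of an infinitary inference has level at most $d+1$ and fails in $(\tau,G)$. Only finitely many premises have level $d+1$, and they hold in $(\tau,G)$ by induction. Choose $\tau'$ preserving their truth and the failure of the conclusion, with $E=G\cap\|\alpha\|$ for the formula $\alpha$ displayed in the rule.

The other premises hold in $(\tau',G)$ by $d$-safety, and some $\Pr(\alpha)=\epsilon$ holds there by exactness. The conclusion follows from these: directly for $\bot^\omega$, and by O1 or O2 for $\supset^\omega$. This is a contradiction. ∎

### 5.3 A cancellation law

Fix $k\ge10$, put $c=k+2$, and assume that all axioms have width at most $k$. Let
$$S=\Big\{x\in\{-1,0,1\}^c: x\ne0,\ \sum_ix_i=0\Big\}.$$
Define $v_i\in\mathbb Q^S$ by $v_i(x)=x_i$, and put
$$A_i=\{x:x_i=1\},\qquad B_i=\{x:x_i=-1\},\qquad G_i=A_i\cup B_i,$$
$$V=\langle v_1,\dots,v_c\rangle,\qquad\Pi_i=\langle1_{A_i},1_{B_i}\rangle.$$
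Up to scaling, the only linear relation among the $v_i$ is $\sum_iv_i=0$. Choose $\alpha_i,\beta_i$ with events $A_i,B_i$. Then
$$\kappa:=\bigsqcup_{i\le c}\Pr(\beta_i)\ge\Pr(\alpha_i)$$
is valid. It is a cancellation law of the kind studied by Kraft et al. (1959) and Scott (1964).

**Lemma 5.7.**

1. *Split $S$ into at most two cells. Then all but at most one of the $v_i$ take all three values on some cell. With at most four cells, all but at most three do.*
2. *Every element of $V$ with at most four distinct entries is a multiple of some $v_i$. In particular, $V\cap\langle\mathbf 1,1_E\rangle=0$ for every $E$.*

*Proof.* 1) Any four of the $v_i$ jointly take all $81$ possible values. If $n\le4$ of them each miss a value on each of $h$ cells, then $3^n\le h2^n$. This fails for $(n,h)=(2,2)$ and for $(n,h)=(4,4)$.

2) Consider $\sum_ia_iv_i$. If all but at most one of the $a_i$ are equal, it is a multiple of some $v_i$. Otherwise there are three disjoint pairs of indices whose coefficients differ by $d_1,d_2>0$ and $d_3\ge0$. The entries then include $\pm d_1$, $\pm(d_1+d_2)$ and a fifth number: $0$ if $d_3=0$, and $d_1+d_2+d_3$ otherwise. ∎

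The uniform distribution annihilates $V$. By Lemma 2.1, there is a positive $p_0$ with $Z(p_0)=V$. Define
$$\tau_0(w)=\operatorname{sgn}(w\cdot p_0)\ \text{ for }w\notin V,\qquad\tau_0(\lambda v_i)=\operatorname{sgn}\lambda.$$
By Lemma 5.7(2), this is a sign function. The formula $\kappa$ fails in $(\tau_0,S)$.

Fix an open neighbourhood $\Omega$ of $p_0$, consisting of positive distributions $p$ such that:

- (a) $w\cdot p\ne0$ for every $w\notin V$ with entries in $\{0,\pm1,\pm2\}$;
- (b) $p(L|G_i)<1/2$ for every $i$ and every proper subset $L$ of $A_i$ or of $B_i$.

**Lemma 5.8 (First measurement).** *Let $E\subseteq S$, and let $U$ be a finite set of forms. There are a sign function $\tau_1$, a number $\epsilon$ and an index $i_0$ such that:*

1. *$\tau_1$ agrees with $\tau_0$ on $U$ and on every $\Pi_i$;*
2. *$\tau_1$ vanishes exactly on the multiples of $u=1_E-\epsilon\mathbf 1$;*
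3. *if $j\ne i_0$, and $U'$ is a finite set of forms containing no nonzero multiple of $v_j$, then $\tau_1$ agrees on $U'$ with $\tau_p$ for some $p\in\Omega$ with $p(E)=\epsilon$.*

*For $E=\emptyset$, we may take $\tau_1=\tau_0$.*

*Proof.* Choose $i_0$ so that every $v_i$ with $i\ne i_0$ takes three values on $E$ or on its complement. Apply Lemma 2.1 to $p_0$, with $W_0=R(p_0)$ and $W=V+\langle\mathbf 1,1_E\rangle$, to obtain a sufficiently close $p_1\in\Omega$. If $E=\emptyset$, take $p_1=p_0$. Put $\epsilon=p_1(E)$.

We claim that every form $w\in Z(p_1)$ is of the shape $\lambda v_i$ or $\lambda v_{i_0}+\nu u$. If $w\neq0$, it is mixed. So it is a multiple of some $1_A-r1_H$, with $A\subseteq H$ and $r=p_1(A|H)$ rational.

If $p_0(A|H)$ is rational, it equals $r$. Then $w\in V$, and Lemma 5.7(2) applies. Otherwise $1_A,1_H\in W$ by Lemma 2.1(2). The $V$-component of either indicator takes at most two values on $E$ and at most two on its complement. By Lemma 5.7(2) and the choice of $i_0$, it is a multiple of $v_{i_0}$. Hence $w\in\langle v_{i_0},\mathbf 1,1_E\rangle$, and $w\cdot p_1=0$ gives the claim.

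Put $\tau_1(w)=\operatorname{sgn}\lambda$ for these forms, and $\tau_1=\tau_{p_1}$ on all others. Part 2 is immediate. Part 1 holds because $p_1$ is close to $p_0$ and $p_1(A_i)=p_1(B_i)$.

For part 3, the vectors $v_i$ with $i\ne j$ are independent modulo $\langle\mathbf 1,1_E\rangle$. So some $q$ satisfies $v_i\cdot q=1$ for all $i\ne j$, and $\mathbf 1\cdot q=1_E\cdot q=0$. Take $p=p_1+hq$ for small $h>0$. ∎

We record two consequences, which hold for each such $\tau_1$, including $\tau_0$.

First, given $k$ forms, some $j\ne i_0$ has no nonzero multiple of $v_j$ among them, since $c=k+2$. By part 3 and Lemma 5.5, *all axioms hold in every $(\tau_1,G)$*.

Second, let $G\ne S$ and pick $x\notin G$. As $x$ has at least two nonzero coordinates, $x_j\ne0$ for some $j\neq i_0$. Then $v_j$ is not supported in $G$. By part 3 and Lemma 2.1, $\tau_1$ agrees with some $\tau_p$, for rational $p$, on any finitely many forms supported in $G$. Such a $(\tau_p,G)$ is $d$-safe for all $d$ and makes all subsets of $G$ exact. Thus, *when we apply Lemma 5.6 to $(\tau_1,S)$, only $G=S$ needs attention*.

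### 5.4 Key lemmas and conclusion

For the next two lemmas, the system is $\mathsf{BV}$ itself. Let $\tau_p^j$ be the sign function that agrees with $\tau_0$ on $\Pi_j$ and with $\tau_p$ elsewhere. For rational $r\in(1/2,1)$, let $\tau_p^{j,r}$ agree with $\tau_p$ outside $\Pi_j$, and put
$$\tau_p^{j,r}(a1_{A_j}+b1_{B_j})=\operatorname{sgn}(ar+b(1-r)).$$
These two functions agree on any given finite set of forms when $r$ is close enough to $1/2$.

Say that $p$ **hides $j$ in $D$** if there are no $A,B\subseteq H\subseteq D$ such that $1_A-1_B=v_j$ and both $p(A|H)$ and $p(B|H)$ are rational.

**Lemma 5.9.** *Let $p\in\Omega$.*

1. *If $p$ hides $j$ in $D$, then $(\tau_p^j,D)$ is $0$-safe.*
2. *Suppose $p(L|M)$ is irrational whenever $\emptyset\ne L\subsetneq M\subseteq G_j$ and $M$ includes $A_j$ or $B_j$. Then $(\tau_p^{j,r},G_j)$ is $0$-safe for $r$ close enough to $1/2$.*

*Proof.* By Lemma 5.6, it suffices to check the axioms. All except P3–P6b, CP, O2 and O3 come from templates producing only unmixed forms, and so hold by Lemma 5.5.

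An atom $\Pr(\alpha)\rhd\epsilon$ is evaluated at $G$ by comparing $\epsilon$ with a number $\mu(A|G)$, where $A=G\cap\|\alpha\|$. Here $\mu(A|G)=p(A|G)$, except that
$$\mu(A_j|G_j)=r,\qquad\mu(B_j|G_j)=1-r.$$
In part 1, read $r$ as infinitesimally greater than $1/2$. Complementary sets receive complementary numbers, and $\mu(\cdot|G)$ is monotone by (b). This gives P3b, P4, P5, P6 and P6b. Comparison atoms are evaluated as under $\tau_p$ unless their form is $\pm v_j$.

1) If $G_j\subseteq D$, hiding implies that $p(A_j|G_j)$ is irrational. So every equality $\Pr(\alpha)=\epsilon$ has the same truth value as under $\tau_p$, at every $G\subseteq D$. This gives P3, O2 and O3. When the antecedent of CP holds, hiding ensures that the form of its consequent is not $\pm v_j$. Hence CP holds too.

2) Nothing has changed at proper subsets of $G_j$. At $G_j$, the exact sets are $\emptyset,A_j,B_j,G_j$. On these, $\mu$ is additive and determines the comparisons. This gives P3 and CP.

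Axioms O2 and O3 concern the numbers $\mu(M|G_j)$, $\mu(L|G_j)$ and $\mu(L|M)$, for some $L\subseteq M\subseteq G_j$. They are immediate if $M=\emptyset$. If $L=\emptyset$, $L=M$ or $M=G_j$, the three numbers obey the product rule, so the axioms hold. In the remaining cases, at most one of the three is rational, by hypothesis. Then the antecedent of O2 fails. If the antecedent of O3 holds, both sides of its biconditional fail. ∎

**Lemma 5.10 (Two further measurements).** *For each $\tau_1$ from Lemma 5.8, $(\tau_1,S)$ is $2$-safe.*

*Proof.* Let $E'\subseteq S$ and a finite set $U$ of forms be given. The sets $E,E'$ split $S$ into at most four cells. By Lemma 5.7(1), there are $j\ne i_0$ and a cell $C$ on which $v_j$ takes all three values.

Apply Lemma 5.8(3) to $U'=(U\setminus\langle v_j\rangle)\cup\{v_i:i\ne j\}$. Perturb the resulting distribution by Lemma 2.1(1), with $W_0=\langle\mathbf 1,1_E\rangle$, to obtain $p_2\in\Omega$ with
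$$R(p_2)=\langle\mathbf 1,1_E,1_{E'}\rangle.$$
By Lemma 5.8(2), a small perturbation preserves the signs on $U'$. So $v_i\cdot p_2>0$ for $i\ne j$, and therefore $v_j\cdot p_2<0$.

Put $\tau_2=\tau_{p_2}^j$. It agrees with $\tau_1$ on $U$. It also makes $E'$ exact in $S$, because $1_{E'}-p_2(E')\mathbf 1$ is zero or has full support, and so is not a nonzero member of $\Pi_j$. By Lemma 5.6, it remains to show that $(\tau_2,S)$ is $1$-safe.

Every member of $Z(p_2)$ is constant on each cell, while no vector $v_j-h1_H$ with $H\supseteq G_j$ is constant on $C$. Hence $p_2$ hides $j$ in $S$, and the axioms hold in every $(\tau_2,G)$ by Lemma 5.9(1).

Now let $G\ne\emptyset$, $E''\subseteq G$, and a finite set $U''$ of forms supported in $G$ be given. Apply Lemma 2.1 on $G$ to $p=p_2(\cdot|G)$, with $W_0=R(p)$ and $W=R(p)+\langle1_{E''}\rangle$. Let $p_3$ equal $p_2$ outside $G$ and have the perturbed conditional distribution on $G$. For a small enough perturbation, $p_3\in\Omega$ and $\tau_{p_3}^j$ agrees with $\tau_2$ on $U''$.

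*Case 1: $p_3$ hides $j$ in $G$.* Then $(\tau_{p_3}^j,G)$ is $0$-safe. The form $1_{E''}-p_3(E''|G)1_G$ could be a nonzero member of $\Pi_j$ only if $G=G_j$ and $E''\in\{A_j,B_j\}$, which hiding excludes. So $E''$ is exact, as required.

*Case 2: sets $A,B,H$ witness that $p_3$ does not hide $j$ in $G$.* One of $p(A|H)$ and $p(B|H)$ is irrational, so $1_H\in W$ by Lemma 2.1(2). Some $v_j-h1_H$ with rational $h$ annihilates $p_3$, so $v_j\in W$. Thus
$$v_j=z+y,$$
where $z\in Z(p_2)$ is supported in $G$ and $y\in\langle1_G,1_{E''}\rangle$.

On $C$, the vector $z$ is constant and $v_j$ takes three values, whereas $y$ takes at most two values on $G$. Hence $C\not\subseteq G$, and so $z$ vanishes on $C$. It follows that $y$ takes both values $1$ and $-1$, and therefore no other value on $G$.

So $z$ has entries in $\{0,\pm1,\pm2\}$, and $z\in V$ by (a). As $z$ is constant on cells, it is a multiple of some $v_i$ by Lemma 5.7(2). But $v_i\cdot p_2\ne0$, so $z=0$. We conclude that $G=G_j$ and $E''\in\{A_j,B_j\}$.

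In this case use $\tau_{p_2}^{j,r}$. It makes $E''$ exact, and agrees with $\tau_2$ on $U''$ for $r$ near $1/2$. To apply Lemma 5.9(2), take $L,M$ as in its hypothesis. If $p_2(L|M)$ were rational, $Z(p_2)$ would contain a vector with support $M$. This is impossible, because $M$ meets $C$ without including it. So $(\tau_{p_2}^{j,r},G_j)$ is $0$-safe, as required. ∎

**Theorem 5.11.**

1. *In some signature, there is a valid formula all of whose proofs in $\mathsf{BV}$ have level at least $4$.*
2. *For every $k$, there are a signature and a valid formula all of whose proofs have level at least $2$, even if all valid formulas of width at most $k$ are added to $\mathsf{BV}$ as axioms.*

*Thus both bounds of Theorem 5.3 are optimal among bounds independent of the signature.*

*Proof.* The valid formula $\kappa$ fails in $(\tau_0,S)$. By Lemmas 5.6 and 5.8 and the remarks following the latter, $(\tau_0,S)$ is $(d+1)$-safe whenever all the $(\tau_1,S)$ are $d$-safe. For part 2, we may assume $k\ge10$; they are then $0$-safe, since they satisfy the axioms. For part 1, they are $2$-safe by Lemma 5.10. ∎

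## 6 Other ranges of probability

For a subfield $K\subseteq\mathbb R$, a **$K$-model** is a real model with probabilities in $K$. By Lemma 2.2, the valid formulas do not depend on $K$. A **countable $K$-calculus** is a calculus with countably many rule instances whose truth-preserving rules preserve truth in $K$-models. It is **strongly complete** if it derives $\varphi$ from $\Gamma$ whenever all $K$-models of $\Gamma$ satisfy $\varphi$.

**Theorem 6.1.** *Let $N\ge2$.*

1. *A strongly complete countable $K$-calculus exists iff $K=\mathbb Q$ or $K=\mathbb R$.*
2. *For every countable $\mathbb R$-calculus and every countable ordinal $\xi$, some set of formulas about the probability of a single literal has no real model, but has no proof of $\bot$ of length at most $\xi$.*

*Proof.* 1) For $\mathbb Q$, use $\mathsf{BV}$.

For $\mathbb R$, we use a variant of the Archimedean rule and the usual Lindenbaum construction (cf. Ognjanović et al. 2016). Call $\chi$ *closed over $\mathcal F$* if its real models with law $\mathcal F$ form a closed set $M_\chi$. Take all valid formulas, MP, and the following sound rule for each such $\mathcal F,\chi$:
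$$\frac{\psi\to\pi^C\quad\text{for all boxes }\pi\text{ disjoint from }M_\chi}{\psi\to(\Phi^{\mathcal F}\to\chi)}.$$
The side formula $\psi$ ensures the deduction theorem. Extend a consistent set in $\omega$ steps, deciding each formula. Whenever such a formula $\Phi^{\mathcal F}\to\chi$ is rejected, also add a box disjoint from $M_\chi$. The rule guarantees that some such box preserves consistency.

The union is a type $\Delta$ containing all valid formulas. Let $\mathcal F$ be its law and $p$ its standard part, and let $\chi$ be closed over $\mathcal F$. If $p\in M_\chi$, no box in $\Delta$ is disjoint from $M_\chi$, so $\chi\in\Delta$. If $p\notin M_\chi$, some box $\pi\in\Delta$ is disjoint from $M_\chi$. Then $(\Phi^{\mathcal F}\land\pi)\to\chi^C$ is valid, so $\chi\notin\Delta$. Basic formulas with $\ge$ are closed, and every formula is equivalent to a Boolean combination of these. Hence $\Delta$ is the theory of $(\mathcal F,p)$, and strong completeness follows.

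Conversely, suppose $K\ne\mathbb Q$ has a strongly complete countable calculus. Take the law without endogenous variables, and let $p_x$ give two fixed assignments the probabilities $x$ and $1-x$. Near an irrational $x$, the truth value of each formula in $p_x$ is constant. So the irrationals at which a given rule instance fails to preserve truth form a relatively closed set. This set misses the dense set $K\setminus\mathbb Q$, and is therefore nowhere dense.

It follows that, for comeagre many $x\in(0,1)$, the theory of $p_x$ is closed under the calculus. This theory is then consistent, so it has a $K$-model, which forces $x\in K$. By integer translation, $K$ is comeagre in $\mathbb R$. Thus $K$ meets $K+y$ for every real $y$, and $K=\mathbb R$.

2) We use the fact that the well-founded trees on $\mathbb N$ do not form a Borel set (Kechris 1995, Theorem 27.1). Assign intervals to finite sequences of natural numbers as follows. Put $I_\emptyset=[0,1)$. If $I_s=[a,b)$, put
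$$I_{s^\frown n}=\big[\,b-(b-a)2^{-n},\ b-(b-a)2^{-n-1}\big).$$
These intervals partition $I_s$, have their closures inside $I_s$, and have at most half its length. So the points of $[0,1)$ correspond bijectively to infinite sequences.

Fix a literal $X=x$, where $X$ has at least two values. For a tree $T$, let $\Gamma_T$ say that $\Pr(X=x)<1$ and that $\Pr(X=x)\notin I_s$ for each $s\notin T$. Then $\Gamma_T$ has no real model iff $T$ is well-founded.

Let $D_\zeta(T)$ consist of the valid formulas, the members of $\Gamma_T$, and the conclusions of truth-preserving rule instances with premises in $\bigcup_{\zeta'<\zeta}D_{\zeta'}(T)$. There are countably many instances. So, by induction, $\{T:\varphi\in D_\zeta(T)\}$ is Borel for each $\varphi$ and each countable $\zeta$.

The set $D_\xi(T)$ contains every formula that has a proof from $\Gamma_T$ of length at most $\xi$, and all its members hold in the real models of $\Gamma_T$. If the claim failed for $\xi$, the Borel set $\{T:\bot\in D_\xi(T)\}$ would be exactly the set of well-founded trees. ∎

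## 7 Conclusions

Over recursive causal multiteams of finite signature, the transfinite proofs of $\mathsf{BV}$ can be kept short. With arbitrary premises and a known law, the worst-case depth is the dimension of the simplex of distributions. With finitely many premises, the best uniform bound is $4$, or $2$ after the best choice of additional axioms of bounded width. The finiteness of the populations matters: with real probabilities, a single binary variable already forces proofs of unbounded countable length in every strongly complete countable calculus.

Barbero and Virtema ask whether $\mathcal{PCO}$ has a finitary, weakly complete axiomatization. Theorem 5.11 shows that none is obtained, for all signatures, by adding axioms of bounded width to their finitary rules. It does not exclude axioms of unbounded width, or new rules that apply only to theorems. We have also not determined the smallest signature in which a valid formula needs depth $4$.

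## References

Aubone, O., and Iovino, J. 2026. Finite refutations in countably additive quantum probability. arXiv:2611.05656.

Barbero, F., and Virtema, J. 2023. Strongly complete axiomatization for a logic with probabilistic interventionist counterfactuals. arXiv:2304.02964.

Barbero, F., and Yang, F. 2022. Characterizing counterfactuals and dependencies over (generalized) causal teams. *Notre Dame Journal of Formal Logic* 63(3).

Heifetz, A., and Mongin, P. 2001. Probability logic for type spaces. *Games and Economic Behavior* 35.

Ibeling, D., Icard, T., Mierzewski, K., and Mossé, M. 2023. Probing the quantitative–qualitative divide in probabilistic reasoning. arXiv:2307.05659.

Kechris, A. S. 1995. *Classical Descriptive Set Theory*. Springer.

Kraft, C. H., Pratt, J. W., and Seidenberg, A. 1959. Intuitive probability on finite sets. *Annals of Mathematical Statistics* 30.

Ognjanović, Z., Rašković, M., and Marković, Z. 2016. *Probability Logics*. Springer.

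Pearl, J. 2000. *Causality*. Cambridge University Press.

Rašković, M., Ognjanović, Z., and Marković, Z. 2004. A logic with conditional probabilities. In *JELIA 2004*. Springer.

Scott, D. 1964. Measurement structures and linear inequalities. *Journal of Mathematical Psychology* 1.

Zhou, C. 2014. Probability logic for Harsanyi type spaces. *Logical Methods in Computer Science* 10(2:13).
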